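# On the Local Optima of a Randomly Oriented Quadratic Eigenvalue Complementarity Problem over a General Convex Cone

Claude

*Autonomous unpublished manuscript*

**Keywords:** Eigenvalue Problems, Complementarity Problems, Local Optima, Conic Intrinsic Volumes, Average-Case Analysis.

**Mathematics Subject Classification:** 90C33, 90C26, 52A22, 60B20

## Abstract

When $A$ and $-C$ are positive definite, the symmetric Conic Quadratic Eigenvalue Complementarity Problem for the pencil $\lambda^2A+\lambda B+C$ reduces to a nonconvex fractional program. We ask how many local minimizers this program has, and how much their values differ. We fix any such pencil with simple positive eigenvalues and any pointed, closed and convex cone in $\mathbb R^n$, and choose only their relative orientation uniformly at random. The expected number of local minimizers is then at most two. With high probability, all local minima agree up to a fraction $O(\chi^2/\sqrt n)$ of the width of the positive spectrum, where $\chi$ is a condition number of the pencil. Neither the constant two nor the order $n^{-1/2}$ can be improved. We also bound the expected number of solutions, with or without symmetry. Finally, we find the limit of the local minima for Gaussian versions of the test problems of Brás, Fukushima, Iusem and Júdice, and compare it with their numerical results.

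## 1 Introduction

Let $n\ge3$, let $\mathcal K\ne\{0\}$ be a pointed, closed and convex cone in $\mathbb R^n$ with dual cone $\mathcal K^*$, and let $S$ be the unit sphere. For $A,B,C\in\mathbb R^{n\times n}$ put $Q(\lambda)=\lambda^2A+\lambda B+C$. The *Conic Quadratic Eigenvalue Complementarity Problem* CQEiCP$(A,B,C)$, introduced by Seeger [19], asks for $\lambda\in\mathbb R$ and $x\in S$ such that

$$x\in\mathcal K,\qquad w=Q(\lambda)x\in\mathcal K^*,\qquad x^tw=0. \tag{1.1}$$

With $\lambda A-M$ in place of $Q(\lambda)$ we obtain the linear problem CEiCP$(A,M)$.

Suppose that $A,B,C$ are symmetric and that $A,-C$ are positive definite (PD). Brás, Fukushima, Iusem and Júdice [6] showed that the solutions with $\lambda>0$ correspond to the stationary points of

$$\text{Minimize }\ \frac{y^tBy+2x^tCy}{y^tAy-x^tCx}\quad\text{subject to }\ x,y\in\mathcal K,\ \ a^t(x+y)=1, \tag{1.2}$$

where $a\in\operatorname{int}\mathcal K^*$. The objective value at such a point is $-\lambda$. They solved random instances of (1.2) over products of Lorentz cones with the Spectral Projected Gradient (SPG) method. This is a local method, yet the eigenvalues in their tables grow very regularly with $n$ and hardly depend on the number of cones. This suggests a question: *how many local minimizers does (1.2) usually have, and does it matter which one is found?*

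The worst case is discouraging, even for the linear problem. Over $\mathbb R^n_+$ there can be exponentially many complementary eigenvalues [20], and computing the largest one contains the NP-hard problem of testing copositivity [17]. Over a general cone, a symmetric matrix can have infinitely many [14], although uniform bounds hold for semialgebraic cones [18].

The average-case results closest to ours concern Gaussian matrices. Montanari and Richard [16] found the limit of the global maximum of the Rayleigh quotient over $\mathbb R^n_+$, together with an algorithm that approaches it. Other cones were studied in [8] for signal estimation. For a Gaussian quadratic form plus a linear term on a sphere, Fyodorov and Le Doussal [13] showed that the mean number of local minima decreases from two to one as the linear term grows. We know of no bound on the number or the values of local optima that covers arbitrary cones and arbitrary spectra.

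In this paper the pencil is fixed, and we consider (1.1) and (1.2) for

$$Q_U(\lambda)=UQ(\lambda)U^t, \tag{1.3}$$

where $U$ is Haar distributed on the orthogonal group $O(n)$. By conditioning, the results apply to every distribution of $(A,B,C)$ that is invariant under (1.3) and satisfies our hypotheses almost surely. The three matrices may be dependent, as they are in the experiments of [6].

For polyhedral cones we average over the rotations that preserve the span of a face. This device is standard in conic integral geometry [2, 3], and it is the continuous analogue of the sign-invariant model of linear programming [1]. We apply it to a nonconvex problem, where it gives a count that does not grow with the number of faces. A transversality argument then carries the bound to all cones.

Section 2 bounds the average number of solutions without assuming symmetry. Section 3 contains the main results, Theorems 3.2 and 3.3. Section 4 treats Gaussian test problems, Section 5 compares the outcome with the computations in [6], and Section 6 concludes.

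## 2 The average number of solutions of CQEiCP

Throughout Sections 2 and 3 we assume:

- **(H1)** $x^tAx>0>x^tCx$ for all $x\neq0$.
- **(H2)** $\dim\ker Q(\lambda)\le1$ for all $\lambda>0$.

By (H1), for $x\ne0$ the equation $x^tQ(\lambda)x=0$ has a positive root $p(x)$ and a negative root $p_-(x)$. These are the Rayleigh functionals of Duffin [10], used for complementarity problems in [12, 19]. They are smooth, and for $\lambda>0$,

$$p(x)\le\lambda\iff x^tQ(\lambda)x\ge0. \tag{2.1}$$

Put $p_U(x)=p(U^tx)$. By a *solution* we mean a point $x\in\mathcal K\cap S$ with $Q_U(p_U(x))x\in\mathcal K^*$, that is, a solution of (1.1) for $Q_U$ with a positive eigenvalue. Negative eigenvalues are treated by changing the sign of $B$.

For an open set $T\subset(0,\infty)$, let $N(T)$ be the number of solutions with $p_U(x)\in T$. We omit $T$ when $T=(0,\infty)$. Our counting functions count points in sections of Borel sets, so they are measurable for the completed Haar measure.

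For a subspace $L$ with orthogonal projector $P_L$, the *compression* of $Q$ is $Q_L(\lambda)=P_LQ(\lambda)|_L$. Its eigenvalues are the roots of $\det Q_L$, a polynomial of degree $2\dim L$. Let $e(L,T)$ be the number of distinct eigenvalues of $Q_L$ in $T$. We write $L_k$ for a uniformly distributed subspace of dimension $k$.

We next recall the conic intrinsic volumes. For a polyhedral cone $F$, let $\beta(F)$ be the probability that a standard Gaussian vector of $\operatorname{span}F$ lies in $F$. If $F$ is a face of a polyhedral cone $\mathcal K$, then $F^\diamond=\mathcal K^*\cap F^\perp$ spans $F^\perp$, and one defines

$$v_k(\mathcal K)=\sum_{\dim F=k}\beta(F)\beta(F^\diamond),\qquad 0\le k\le n. \tag{2.2}$$

Below, $\Pi_{\mathcal K}$ is the metric projection onto $\mathcal K$ and $g$ is a standard Gaussian vector in $\mathbb R^n$.

**Theorem 2.1** (see [15]). *The functions $v_k$ extend to all closed convex cones, continuously for the Hausdorff distance between their intersections with $S$. They form a probability distribution on $\{0,\dots,n\}$. If $V$ has this distribution, then $\|\Pi_{\mathcal K}g\|^2$ is distributed as a chi-square variable with $V$ degrees of freedom.*

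In particular, $v_0=\mathbb P(\Pi_{\mathcal K}g=0)$. The number $\delta=\mathbb EV=\mathbb E\|\Pi_{\mathcal K}g\|^2$ is the *statistical dimension* of $\mathcal K$. By Moreau's decomposition, $\delta=n/2$ for every self-dual cone, including every product of Lorentz cones.

We now write (1.1) as an intersection problem. Let

$$\mathcal V=\{(x,w)\in S\times S: x^tw=0\},\qquad \mathcal N(\mathcal K)=\mathcal V\cap(\mathcal K\times\mathcal K^*).$$

The manifold $\mathcal V$ has dimension $2n-3$, and $O(n)$ acts transitively on it. By (H1) and (H2), the set $Z=\{y\in S:Q(p(y))y=0\}$ is finite. Define the smooth map

$$\gamma:S\setminus Z\to\mathcal V,\qquad \gamma(y)=\Big(y,\ \frac{Q(p(y))y}{\|Q(p(y))y\|}\Big).$$

The solutions are the points of $UZ\cap\mathcal K$ and the points $Uy$ with $U\gamma(y)\in\mathcal N(\mathcal K)$.

**Lemma 2.2.** *Let $X$ be a compact smooth manifold of dimension $n-2$ and let $\nu:X\to\mathcal V$ be Lipschitz. For almost every $U$, each pair $(\theta,y)$ satisfying*

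$$\nu(\theta)=U\gamma(y) \tag{2.3}$$

*is isolated among such pairs. Moreover, if continuous maps $\nu_m:X\to\mathcal V$ converge uniformly to $\nu$, then for large $m$ there are pairs $(\theta_m,y_m)\to(\theta,y)$ with $\nu_m(\theta_m)=U\gamma(y_m)$.*

*Proof.* Fix $z_0\in\mathcal V$, with stabilizer $H\subset O(n)$. Cover $\mathcal V$ by finitely many open sets carrying smooth maps $\tau_i$ into $O(n)$ with $\tau_i(z)z_0=z$. Equation (2.3) holds if and only if, for some $i,j$ and $h\in H$,

$$U=\Phi_{ij}(\theta,y,h):=\tau_i(\nu(\theta))\,h\,\tau_j(\gamma(y))^{-1}.$$

Each $\Phi_{ij}$ is locally Lipschitz on a manifold of dimension $(n-2)+(n-1)+\dim H=\dim O(n)$. Consider the set of points where $\nu$ is not differentiable or $D\Phi_{ij}$ is singular. By Rademacher's theorem and the area formula [11], its image is a null set. Take $U$ outside these finitely many images, and let $U=\Phi_{ij}(\theta,y,h)$.

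We claim that the linear map $J(\theta',y')=D\nu(\theta)\theta'-UD\gamma(y)y'$ is injective. Suppose that $J(\theta',y')=0$, and put $U'=D\Phi_{ij}(\theta',y',0)$. Differentiating the identity $\Phi_{ij}(\theta,y,h)\gamma(y)=\nu(\theta)$ gives $U'\gamma(y)=0$. Thus $U'$ is tangent to the fibre through $U$ of the submersion $W\mapsto W\gamma(y)$. That fibre is parametrized diffeomorphically by $\Phi_{ij}(\theta,y,\cdot)$. Hence $D\Phi_{ij}(\theta',y',h')=0$ for some $h'$, which forces $(\theta',y')=0$. This proves the claim, and $J$ is invertible because the dimensions agree.

In local coordinates centered at $(\theta,y)$, equation (2.3) reads $G(\xi)=0$, where $G(\xi)=J\xi+o(\|\xi\|)$. On every sufficiently small closed ball about $0$ we have $\|\xi-J^{-1}G(\xi)\|\le\|\xi\|/2$, so $0$ is the only zero there. Let $G_m$ be the map obtained from $\nu_m$. For large $m$, the map $\xi\mapsto\xi-J^{-1}G_m(\xi)$ sends this ball into itself. By Brouwer's theorem, $G_m$ has a zero in the ball. $\square$

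**Lemma 2.3.** *There are polyhedral cones $\mathcal K_m\subset\mathcal K$, a sphere $X$ of dimension $n-2$, and Lipschitz bijections $\nu:X\to\mathcal N(\mathcal K)$ and $\nu_m:X\to\mathcal N(\mathcal K_m)$ such that:*

i) *$\mathcal K_m\cap S\to\mathcal K\cap S$, and each interior point of $\mathcal K$ lies in $\mathcal K_m$ for large $m$;*

ii) *$\nu_m\to\nu$ uniformly.*

*Proof.* Take a unit vector $a\in\operatorname{int}\mathcal K^*$. The set $D=\{u\in a^\perp:a+u\in\mathcal K\}$ is compact and convex. Let $D_m$ be the convex hull of the first $m$ terms of a dense sequence in $D$, and let $\mathcal K_m$ be generated by $a+D_m$. Then (i) holds.

Let $X$ be the sphere in $a^\perp$ with center $0$ and radius $1+\max_{u\in D}\|u\|$. For $\theta\in X$ put $u=\Pi_D\theta$ and $d=\theta-u$, so that $\|d\|\ge1$. Define $\nu(\theta)$ by normalizing both components of

$$\big(a+u,\ (d^tu)a-d\big).$$

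This map is Lipschitz. The inner product of the second component with $a+u'$ is $d^t(u-u')$, which is nonnegative for $u'\in D$ and zero for $u'=u$. Hence $\nu(\theta)\in\mathcal N(\mathcal K)$.

Conversely, up to positive factors, each element of $\mathcal N(\mathcal K)$ has the displayed form, with $d$ a nonzero outer normal to $D$ at $u$. The ray $u+\mathbb R_+d$ meets $X$ exactly once, so $\nu$ is bijective.

Define $\nu_m$ in the same way from $D_m$. Since $D_m\subset D$,

$$\|\Pi_{D_m}\theta-\Pi_D\theta\|^2\le\operatorname{dist}(\theta,D_m)^2-\operatorname{dist}(\theta,D)^2.$$

The right hand side tends to zero uniformly on $X$, which gives (ii). $\square$

**Theorem 2.4.** *Assume (H1) and (H2). Almost surely there are finitely many solutions, and for every open $T\subset(0,\infty)$,*

$$\mathbb EN(T)\le2\sum_{k=1}^nv_k(\mathcal K)\,\mathbb E\,e(L_k,T)\le4\delta. \tag{2.4}$$

*The first inequality is an equality when $\mathcal K$ is polyhedral.*

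*Proof.* a) Let $\mathcal K$ be polyhedral, let $F$ be a face of dimension $k\ge1$, and put $L=\operatorname{span}F$. A vector of $\mathcal K^*$ that is orthogonal to a point of the relative interior $\operatorname{ri}F$ is orthogonal to $L$. Hence a unit vector $x\in\operatorname{ri}F$ is a solution with eigenvalue $\lambda>0$ if and only if

$$(Q_U)_L(\lambda)x=0\quad\text{and}\quad w=Q_U(\lambda)x\in F^\diamond.$$

Suppose that $k<n$. Almost surely $UZ\cap L=\emptyset$, so $w\neq0$ for each eigenvector of $(Q_U)_L$ with a positive eigenvalue. Apply Lemma 2.2 to the inclusion of $(S\cap L)\times(S\cap L^\perp)$ in $\mathcal V$. It shows that these unit eigenvectors are almost surely isolated. Therefore each positive eigenvalue has exactly two unit eigenvectors, $x$ and $-x$. For $k=n$ this last statement follows from (H2), and $w=0\in F^\diamond$.

Let $W$ be Haar distributed on $O(L)\times O(L^\perp)$ and independent of $U$. Then $WU$ has the same law as $U$, and replacing $U$ by $WU$ replaces each triple $(\lambda,x,w)$ by $(\lambda,Wx,Ww)$. Given $U$, the vectors $Wx$ and $Ww$ are independent and uniform on spheres of $L$ and $L^\perp$. Thus

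$$\mathbb P(Wx\in\operatorname{ri}F,\ Ww\in F^\diamond\mid U)=\beta(F)\beta(F^\diamond). \tag{2.5}$$

The same holds with $\operatorname{ri}F^\diamond$ in place of $F^\diamond$. So almost surely every solution in $\operatorname{ri}F$ has $w\in\operatorname{ri}F^\diamond$, a fact that we use in Section 3.

The compression $(Q_U)_L$ has the same eigenvalues as the compression of $Q$ to the uniform subspace $U^tL$. Hence $F$ contributes $2\beta(F)\beta(F^\diamond)\,\mathbb E\,e(L_k,T)$ to $\mathbb EN(T)$. Summing over the faces and using (2.2) gives the equality.

b) For general $\mathcal K$, take the objects of Lemma 2.3. The boundary of $\mathcal K$ is a null set, so almost surely every point of $UZ\cap\mathcal K$ is interior. Such a point is a solution over $\mathcal K_m$ for large $m$. It is isolated, since all interior solutions have $w=0$.

By Lemma 2.2, almost surely every other solution is also a limit of solutions over $\mathcal K_m$. It is isolated by the same lemma, because $\nu$ is a homeomorphism onto its image. The solution set is compact, and hence finite.

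Let $N_m$ be the count for $\mathcal K_m$. Since $T$ is open, $N(T)\le\liminf_mN_m(T)$ almost surely. The first inequality in (2.4) now follows from Fatou's lemma, part (a) and Theorem 2.1. The second follows from $e(L_k,T)\le2k$. $\square$

## 3 Local optima of the symmetric CEiCP and CQEiCP

In this section $A,B,C$ are symmetric. For any subspace $L$ of dimension $k$, the matrix $Q_L(\lambda)/\lambda$ has a PD derivative on $(0,\infty)$. It is negative definite near $0$ and PD for large $\lambda$. Hence $Q_L$ has exactly $k$ positive eigenvalues $\lambda_1(L)\ge\dots\ge\lambda_k(L)$, counted with multiplicity. By (2.1), $\lambda_1(L)$ and $\lambda_k(L)$ are the maximum and the minimum of $p$ on $L\cap S$. We write $\lambda_i=\lambda_i(\mathbb R^n)$. Hypothesis (H2) says that these $n$ numbers are distinct.

**Proposition 3.1.** *The local minimizers of (1.2) with value $-\lambda$ are in bijection with the local maximizers of $p$ on $\mathcal K\cap S$ with value $\lambda$. Each such local maximizer solves (1.1).*

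*Proof.* By Propositions 2.3(b) and 2.6(iii) of [6] and equation (2.18) there, a stationary point of (1.2) with value $-\lambda$ has $\lambda>0$ and $y=\lambda x$. For all $x',y'$ we have

$$\lambda\big[\lambda(y'^tAy'-x'^tCx')+y'^tBy'+2x'^tCy'\big]=y'^tQ(\lambda)y'-(\lambda x'-y')^tC(\lambda x'-y').$$

By homogeneity we may ignore the normalization. Then $(x,\lambda x)$ is a local minimizer with value $-\lambda$ exactly when this expression vanishes there and is nonnegative nearby in $\mathcal K\times\mathcal K$. The term $-(\lambda x'-y')^tC(\lambda x'-y')$ is nonnegative and vanishes for $x'=y'/\lambda$. So the condition says that $y'^tQ(\lambda)y'$ vanishes at $\lambda x$ and is nonnegative nearby in $\mathcal K$. By (2.1), this proves the first assertion.

The first order condition for this local minimum of $y'^tQ(\lambda)y'$ gives $Q(\lambda)x\in\mathcal K^*$, which is the second assertion. $\square$

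Let $N_{\rm loc}(T)$ be the number of local maximizers of $p_U$ on $\mathcal K\cap S$ with value in $T$. They are not required to be strict.

**Theorem 3.2.** *Let $A,B,C$ be symmetric and satisfy (H1) and (H2). For every open $T\subset(0,\infty)$,*

$$\mathbb EN_{\rm loc}(T)\le2\sum_{k=1}^nv_k(\mathcal K)\,\mathbb P\big(\lambda_1(L_k)\in T\big). \tag{3.1}$$

*Moreover,*

$$\mathbb EN_{\rm loc}\le2(1-v_0(\mathcal K))\le2,\qquad \mathbb EN\le2\delta. \tag{3.2}$$

*If $\mathcal K$ is polyhedral, then (3.1) is an equality, $\mathbb EN_{\rm loc}=2(1-v_0(\mathcal K))$ and $\mathbb EN=2\delta$.*

*Proof.* The proof of Theorem 2.4 shows that the $k$ positive eigenvalues of $Q_{L_k}$ are almost surely distinct. The assertions on $N$ therefore follow from that theorem, and it remains to prove (3.1) with its case of equality.

a) Let $\mathcal K$ be polyhedral. Let $x\in\operatorname{ri}F$ be a solution with eigenvalue $\lambda$, and put $L=\operatorname{span}F$, $R=Q_U(\lambda)$ and $w=Rx$. Almost surely $w\in\operatorname{ri}F^\diamond$. We claim that $x$ is then a local maximizer if and only if $\lambda$ is the largest eigenvalue of $(Q_U)_L$, that is, if and only if $R$ is positive semidefinite on $L$.

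By (2.1), $x$ is a local maximizer exactly when

$$2w^th+h^tRh\ge0\quad\text{for all small } h \text{ with } x+h\in\mathcal K. \tag{3.3}$$

Taking $h\in L$ shows that semidefiniteness on $L$ is necessary.

Conversely, write $h=h_1+h_2$ with $h_1\in L$ and $h_2\in L^\perp$. The vector $h_2$ is the projection of $x+h\in\mathcal K$ onto $L^\perp$, so it has a nonnegative inner product with every element of $F^\diamond$. As $w$ is interior to $F^\diamond$ relative to $L^\perp$, there is $\eta>0$, independent of $h$, with $w^th\ge\eta\|h_2\|$. If $h_1^tRh_1\ge0$, the left hand side of (3.3) is at least

$$\big(2\eta-3\|R\|\,\|h\|\big)\|h_2\|,$$

which is nonnegative for small $h$. This proves the claim.

We now repeat the count based on (2.5), keeping only the two unit eigenvectors of the largest eigenvalue. This gives equality in (3.1).

b) For general $\mathcal K$, almost surely there are finitely many solutions. Then every local maximizer $x$ is strict, since sufficiently close points with the same value would be local maximizers, and hence solutions.

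Choose a closed ball about $x$ in which $x$ is the unique maximizer of $p_U$ over $\mathcal K\cap S$. For large $m$, let $x_m$ maximize $p_U$ over the part of $\mathcal K_m\cap S$ in this ball. By Lemma 2.3(i), $x_m\to x$. So $x_m$ is eventually interior to the ball, and it is then a local maximizer over $\mathcal K_m\cap S$. Fatou's lemma and Theorem 2.1 give (3.1), as before. $\square$

Since $N_{\rm loc}\ge1$, Markov's inequality gives $\mathbb P(N_{\rm loc}>m)\le1/m$ for every integer $m\ge1$.

We turn to the values of the local optima. For $u\in S$ and $\lambda>0$, write

$$u^tQ(\lambda)u=(\lambda-p(u))\,\omega(u,\lambda),\qquad \omega(u,\lambda)=u^tAu\,(\lambda-p_-(u))>0. \tag{3.4}$$

Define the spectral width and the condition number of the pencil by

$$s=\lambda_1-\lambda_n,\qquad \chi=\max\Big\{\frac{\omega(u,\lambda)}{\omega(u',\lambda)}:u,u'\in S,\ \lambda_n\le\lambda\le\lambda_1\Big\}.$$

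Finally, put $\mu_k=\mathbb E\lambda_1(L_k)$. None of these quantities depends on the cone.

**Theorem 3.3.** *There is an absolute constant $c_0$ with the following property. Under the hypotheses of Theorem 3.2, for every $t\ge1$, with probability at least $1-12e^{-t^2}$ every local maximizer $x$ of $p_U$ on $\mathcal K\cap S$ satisfies*

$$\big|p_U(x)-\mu_{\lceil\delta\rceil}\big|\le\frac{c_0\,\chi^2s\,t}{\sqrt n}. \tag{3.5}$$

*On this event, every local minimum of the rotated program (1.2) is within twice this bound of the global minimum.*

*Proof.* The letter $c$ denotes absolute constants. We use the standard fact that a $\Lambda$-Lipschitz function on $S$, or on $SO(n)$ with the Frobenius distance, deviates from its mean by more than $c\Lambda t/\sqrt n$ with probability at most $2e^{-t^2}$ [21, Chapter 5].

a) *Concentration for fixed $k$.* By (3.4),

$$\|Q(\lambda)\|\le\chi s\,\omega(u,\lambda)\qquad(u\in S,\ \lambda_n\le\lambda\le\lambda_1). \tag{3.6}$$

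Implicit differentiation gives $\nabla p(u)=-2Q(p(u))u/\omega(u,p(u))$, so $\|\nabla p\|\le2\chi s$ on $S$. For a fixed subspace $L$, the function $W\mapsto\lambda_1(WL)=\max_{u\in L\cap S}p(Wu)$ is therefore $c\chi s$-Lipschitz on $SO(n)$. Hence

$$\mathbb P\big(|\lambda_1(L_k)-\mu_k|>c\chi st/\sqrt n\big)\le2e^{-t^2}. \tag{3.7}$$

b) *Width of the compressed spectrum.* The matrix $Q(\lambda_n)$ is negative semidefinite and $Q(\lambda_1)$ is positive semidefinite. So $\operatorname{tr}Q(\bar\lambda)=0$ for some $\bar\lambda\in[\lambda_n,\lambda_1]$. The function $u\mapsto u^tQ(\bar\lambda)u$ has mean zero on $S$ and Lipschitz constant at most $2\|Q(\bar\lambda)\|$.

The unit sphere of $\mathbb R^k$ has a $1/4$-net with at most $9^k$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net [21, Chapter 4]. Concentration and a union bound give

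$$\mathbb E\|Q_{L_k}(\bar\lambda)\|\le c\|Q(\bar\lambda)\|\sqrt{k/n}.$$

Using (3.4) and (3.6), we obtain

$$\mathbb E\big[\lambda_1(L_k)-\lambda_k(L_k)\big]\le2\,\mathbb E\max_{u\in L_k\cap S}|p(u)-\bar\lambda|\le c\chi s\sqrt{k/n}. \tag{3.8}$$

c) *Dependence on $k$.* Let $1\le j<k$, and choose $L_j$ uniformly inside $L_k$. Let $x$ be a unit eigenvector of $Q_{L_k}$ for $\lambda=\lambda_1(L_k)$. Write a unit vector of $L_j$ closest to $x$ as $y=x\cos\varphi+u\sin\varphi$, with $u\in L_k\cap S$ orthogonal to $x$. Then $\mathbb E[\sin^2\varphi\mid L_k]=(k-j)/k$.

Since $Q_{L_k}(\lambda)x=0$, we have $y^tQ(\lambda)y=\sin^2\varphi\;u^tQ(\lambda)u$. By (3.4),

$$0\le\lambda_1(L_k)-\lambda_1(L_j)\le\lambda-p(y)\le\chi\sin^2\varphi\,\big(\lambda_1(L_k)-\lambda_k(L_k)\big).$$

Taking expectations and using (3.8) gives

$$0\le\mu_k-\mu_j\le c\chi^2s\,\frac{k-j}{\sqrt{kn}}\le2c\chi^2s\,\frac{\sqrt k-\sqrt j}{\sqrt n}. \tag{3.9}$$

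d) *Concentration of $V$.* A nonnegative $1$-Lipschitz function $f$ of a standard Gaussian vector has variance at most $1$. By Gaussian concentration, it therefore satisfies $|f-(\mathbb Ef^2)^{1/2}|\le1+\sqrt2\,t$ with probability at least $1-2e^{-t^2}$.

Let $Y\ge0$ be such that, given $V$, the variable $Y^2$ is chi-square with $V$ degrees of freedom. The preceding bound applies to $|Y-\sqrt V|$ conditionally on $V$. It also applies to $|Y-\sqrt\delta|$, because $Y$ has the law of $\|\Pi_{\mathcal K}g\|$. Thus

$$\mathbb P\big(|\sqrt V-\sqrt\delta|>5t\big)\le4e^{-t^2}. \tag{3.10}$$

Finally, let $T$ be the open set of positive values that violate (3.5). By (3.10), the indices with $|\sqrt k-\sqrt\delta|>5t$ contribute at most $8e^{-t^2}$ to the right hand side of (3.1). If $c_0$ is large enough, the other indices contribute at most $4e^{-t^2}$, by (3.7) and (3.9). Markov's inequality completes the proof. $\square$

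**Remark 3.4.** Both theorems contain the symmetric CEiCP$(A,M)$, when $A$ is PD and the eigenvalues of $A^{-1}M$ are simple. After adding a multiple of $A$ to $M$, which shifts all eigenvalues, we may assume that $M$ is PD. Then $Q(\lambda)=(\lambda+1)(\lambda A-M)$ satisfies (H1) and (H2). Its functional $p$ is the Rayleigh quotient $x^tMx/x^tAx$, and $\chi$ is the usual condition number of $A$.

**Proposition 3.5.**

i) *For every $\mathcal K$, the supremum of $\mathbb EN_{\rm loc}$ over the pencils in Theorem 3.2 equals $2(1-v_0(\mathcal K))$.*

ii) *For $\mathcal K=\mathbb R^n_+$ and all large $n$, there is such a pencil with $\chi=1$ for which, with probability greater than $1/2$, two local maxima differ by more than $s/\sqrt n$.*

*Proof.* Fix $b_0\in S$. Use Remark 3.4 with $A=I$ and with symmetric matrices $M_m\to I+b_0b_0^t$ having simple eigenvalues. Then $\chi=1$ and $s\to1$, and $p_U$ converges uniformly on $S$ to $1+(b^tx)^2$, where $b=Ub_0$.

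For each sign, $\Pi_{\mathcal K}(\pm b)$ is nonzero with probability $1-v_0$. In that case its normalization is the unique maximizer of $\pm b^tx$ on $\mathcal K\cap S$, with positive value $\|\Pi_{\mathcal K}(\pm b)\|$. It is thus a strict local maximizer of the limit function, and the two signs give different points. Maximizing over a small ball, as in the proof of Theorem 3.2, shows that these points are limits of local maximizers for $M_m$. Fatou's lemma and (3.2) give (i).

For the orthant, the two limiting values differ by $\sum_i\operatorname{sign}(b_i)b_i^2$. Writing $b=g/\|g\|$, we see that $\sqrt n$ times this sum converges in law to a centered normal variable with variance $3$. The absolute value of that variable exceeds $1$ with probability greater than $0.56$. Choosing $m$ large for each $n$ gives (ii). $\square$

**Remark 3.6.** A descent method for (1.2) may stop at a stationary point that is not a local minimizer. Suppose that it is then restarted from a strictly better point. No stationary point is reached twice, so by (3.2) a local minimizer is reached after at most $2\delta$ runs on average. For a self-dual cone this number is $n$. We make no claim about the cost of a run or of finding the better point.

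## 4 Gaussian test problems

The test problems of [6] are

$$\text{CEiCP}\Big(I,\ \frac{E+E^t}2\Big)\qquad\text{and}\qquad\text{CQEiCP}\Big(I,\ \frac{E+E^t}2,\ -I-EE^t\Big), \tag{4.1}$$

where $E$ has independent entries, uniform on $[-1,1]$. Here we take the entries to be centered Gaussian with a fixed variance $\sigma^2$. Then $UEU^t$ has the same law as $E$.

We need two known limits. The first is in [4, Chapter 2]. The second follows from the description of the limiting support in [7, 9] and the absence of eigenvalues outside that support [5, 7].

**Theorem 4.1.** *Let $k/n\to\alpha\in(0,1)$. Let $G$ be a $k\times n$ matrix of independent centered Gaussian entries with variance $1/n$, and let $G_0$ be its leading $k\times k$ block. The following limits hold in probability.*

i) *The largest eigenvalue of $(G_0+G_0^t)/2$ tends to $\sqrt{2\alpha}$.*

ii) *For each $\rho>0$, $\|G-\rho[\,I_k\ \ 0\,]\|^2$ tends to*

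$$\psi(\rho)=\min_{z>\rho^2}\Big\{z\Big(1+\frac\alpha{z-\rho^2}\Big)^2+(1-\alpha)\Big(1+\frac\alpha{z-\rho^2}\Big)\Big\}.$$

Define

$$f_\alpha(t)=t+\frac{\alpha t}{t-1},\qquad \ell_1(\alpha)=\sqrt{2\alpha},\qquad \ell_2(\alpha)=2\Big(\min_{1<t<\sqrt5}\frac{f_\alpha(t)}{5-t^2}\Big)^{1/2}.$$

**Theorem 4.2.** *Let $E$ be Gaussian as above, and let $\mathcal K^{(n)}\subset\mathbb R^n$ be pointed, closed and convex cones with $\delta/n\to\alpha\in(0,1)$. For each problem in (4.1), the expected number of local optimizers is at most two. For every $\varepsilon>0$, with probability tending to one, the eigenvalue $\lambda$ of every local optimizer satisfies*

$$\Big|\frac{\lambda}{\sigma\sqrt n}-\ell_i(\alpha)\Big|\le\varepsilon,$$

*where $i=1$ for the linear problem and $i=2$ for the quadratic problem. In particular, this holds for the largest complementary eigenvalue.*

*Proof.* For either problem, the discriminant of the determinant of the pencil is a polynomial in $E$. It is nonzero for a generic diagonal $E$, so the eigenvalues are almost surely simple. Condition on $E$, apply Theorem 3.2 or Remark 3.4 to $UEU^t$, and integrate. This proves the first assertion. It also proves (3.1) with $\lambda_1(L_k)$ replaced by $\Lambda_k$, the largest eigenvalue of the leading $k\times k$ block of the pencil.

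We claim that $\Lambda_k/(\sigma\sqrt n)\to\ell_i(\alpha)$ in probability whenever $k/n\to\alpha\in(0,1)$. For $i=1$ this is Theorem 4.1(i). For $i=2$, let $E_k$ consist of the first $k$ rows of $E$. Completing the square shows that the leading block of $Q(\lambda)$ equals

$$\Big(\frac54\lambda^2-1\Big)I_k-\Big(E_k-\frac\lambda2[\,I_k\ \ 0\,]\Big)\Big(E_k-\frac\lambda2[\,I_k\ \ 0\,]\Big)^t.$$

For $\lambda>0$, this block is PD exactly when $\lambda>\Lambda_k$. With $G=E_k/(\sigma\sqrt n)$, it follows that

$$\Lambda_k<2\rho\sigma\sqrt n\iff\|G-\rho[\,I_k\ \ 0\,]\|^2<5\rho^2-\frac1{\sigma^2n}.$$

The substitution $t=1+\alpha/(z-\rho^2)$ gives $\psi(\rho)=\min_{t>1}\{\rho^2t^2+f_\alpha(t)\}$. Hence $\psi(\rho)<5\rho^2$ if $2\rho>\ell_2(\alpha)$, and $\psi(\rho)>5\rho^2$ if $2\rho<\ell_2(\alpha)$. Theorem 4.1(ii) now proves the claim.

The function $\ell_2^2$ is a minimum of affine functions of $\alpha$, so it is concave. Hence $\ell_2$, like $\ell_1$, is continuous on $(0,1)$. Choose $\alpha_-<\alpha<\alpha_+$ in $(0,1)$ with $|\ell_i(\alpha_\pm)-\ell_i(\alpha)|<\varepsilon$. By (3.10), the total weight $v_k$ of the indices outside $[\alpha_-n,\alpha_+n]$ tends to zero. Since $\Lambda_k$ is nondecreasing in $k$, the claim for $\alpha_\pm$ shows that

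$$\mathbb P\big(|\Lambda_k/(\sigma\sqrt n)-\ell_i(\alpha)|>\varepsilon\big)\to0$$

uniformly for $k$ in this interval. The result follows from (3.1) and Markov's inequality. $\square$

For a product of Lorentz cones we have $\alpha=1/2$, whatever the number and sizes of the factors. Then $\ell_1=1$ and $\ell_2\approx2.0310$, the minimum being attained near $t=1.362$.

## 5 Comparison with computational experience

The uniform distribution on $[-1,1]$ has variance $1/3$. With $\sigma^2=1/3$, Theorem 4.2 gives the values $\sqrt{n/3}\approx0.5774\sqrt n$ for the linear problem and approximately $1.1726\sqrt n$ for the quadratic problem. Table 1 compares them with all the eigenvalues reported for the SPG method with $n\ge100$ in Tables 1 and 2 of [6]. Here $r$ is the number of Lorentz cones. No parameter has been fitted.

**Table 1:** Asymptotic values and the eigenvalues computed in [6].

| $n$ | Linear: theory | $r=3$ | $r=5$ | Quadratic: theory | $r=3$ | $r=5$ |
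|---|---|---|---|---|---|---|
| 100 | 5.77 | 5.92 | 5.61 | 11.73 | 11.44 | 10.95 |
| 200 | 8.16 | 8.74 | 7.78 | 16.58 | 17.21 | 16.55 |
| 300 | 10.00 | 10.44 | 9.57 | 20.31 | 20.56 | 21.00 |
| 400 | 11.55 | 12.55 | 11.50 | 23.45 | 23.53 | 24.66 |
| 500 | 12.91 | 13.27 | 12.76 | 26.22 | 26.03 | 26.07 |
| 1000 | 18.26 | 19.22 | 18.73 | 37.08 | 36.31 | not reported |

Over the eleven quadratic instances, the mean of $\lambda/\sqrt n$ is $1.174$, against the theoretical $1.173$. Over the twelve linear instances it is $0.587$, against $0.577$.

This comparison is evidence only. Uniform entries are not orthogonally invariant, and the SPG method is only guaranteed to find a stationary point, so Theorem 4.2 does not cover these runs. The agreement suggests that they returned eigenvalues close to the largest ones.

## 6 Conclusions

We considered symmetric pencils with $A$ and $-C$ PD and simple positive eigenvalues, placed in a uniformly random orientation relative to an arbitrary pointed, closed and convex cone. The fractional program of [6] then has on average at most two local minimizers and at most $2\delta$ stationary points. With high probability, its local minima all lie within $O(\chi^2s/\sqrt n)$ of a value that depends on the cone only through its statistical dimension. The constant two and the order $n^{-1/2}$ are optimal.

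We have not extended Theorem 4.2 to non-Gaussian entries, nor shown that the SPG method avoids the stationary points that are not local minimizers. These two steps would turn the comparison in Section 5 into a theorem about the algorithm.
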